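# How Much of a Multiple Access Channel Must Local Privacy Noise Occupy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonee and Rini protect federated learning (FL) over a Gaussian multiple access channel (MAC) with digital noise, and charge that noise to the channel as if it were data. This paper asks how much of the charge is unavoidable. We consider the largest amount of information about the gradients that $n$ clients can deliver in a fixed number of channel uses, when their encoders are arbitrary but locally differentially private. Its coefficient of $\log n$ is determined for every power $P=n^{\alpha}$ and every vanishing privacy level $\epsilon=n^{-\gamma+o(1)}$ with $0\le\gamma<1/2$. For $\gamma=0$, privacy noise takes exactly half of all the capacity added beyond $P=n$. For $\gamma>0$, there are in addition infinitely many ranges of $\alpha$ over which extra power leaves the coefficient unchanged. For constant $\epsilon$ the answer is exact when $P\le n$, and within a factor $1+O(\epsilon)$ otherwise. The converse rests on two inequalities between the information and the noise in a sum of private messages.

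## I. Introduction

In FL, a parameter server (PS) trains a model on gradients reported by many clients. When the reports share a wireless channel and must satisfy local differential privacy (LDP), the randomness that protects the clients competes with the gradients for capacity. Sonee and Rini [1] make this competition explicit by combining the binomial mechanism of [2] with the digital transmission of [3]. A coordinate quantized to $l$ levels and perturbed by ${\rm Bin}(m,p)$ noise costs $\log(l+m)$, and every message is decoded separately. The PS does not need the individual noise values, however, and signals may be superposed as in [4]. It is therefore natural to ask what the noise must cost under the best encoders.

For $N$ channel uses, two upper bounds on the delivered information are standard. Privacy alone gives $O(n\epsilon^2)$ [5], and the channel alone gives $\frac N2\log(1+n^2P)$. Over separate links, the stricter of the privacy and communication constraints determines the estimation error [6]. The converses for the MAC in [7], [8] do not involve privacy. We know of no earlier converse that captures the interaction of the two constraints found here.

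The closest mathematical results are in additive combinatorics. Jain, Sah and Sawhney [9] consider $n$ weights whose random subset sum has an atom of mass $e^{-h}$. They prove that there are at most $e^{O(\sqrt{nh})}$ subset sums, and conjecture the bound $e^{2h}$. In our setting $h=O(\log n)$, where their theorem gives nothing. Nguyen and Vu [10] show that in this range most weights lie in a generalized progression, and they trade its size against its rank. Theorem 2 below is an information-theoretic relative of both works.

*Contributions:* We determine the pre-log of the capacity of the Gaussian MAC under LDP encoders (Theorem 3). For $\alpha>-1$ it is strictly below both standard bounds. The main step is to show that a sum of private messages behaves like an *integer* number of layers. Each layer carries at most about $\log(\epsilon\sqrt n)$ nats, and its noise exceeds its information by about $\log(1/\epsilon)$. A layered form of randomized response meets the resulting bound.

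*Notation:* Logarithms are natural, $L=\log n$ and $[n]=\{1,\dots,n\}$. Entropy and differential entropy are $H$ and $h$. A random set of density $p$ contains each $i\in[n]$ independently with probability $p$.

## II. System Model and Problem Formulation

### A. FL model with private encoders

Consider one iteration of the model of [1] with equal powers. Let $W$ be the tuple of local gradients, with an arbitrary finitely supported joint law. Given $W=w$, the clients independently draw codewords $\mathbf x_i\sim\mu_{i,w}$ in $\mathbb R^N$, and the PS receives

$$\mathbf y=\sum_{i\in[n]}\mathbf x_i+\mathbf z,\qquad \|\mathbf x_i\|_2^2\le NP,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_N).$$

The encoders are $(\epsilon,\delta)$-LDP if $\mu_{i,w}(\mathcal M)\le e^\epsilon\mu_{i,w'}(\mathcal M)+\delta$ for all $i,w,w'$ and all measurable $\mathcal M$. This covers every composition of a quantizer, a privacy mechanism and a channel code.

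### B. Capacity setting

Define the *private capacity*

$$\mathcal C=\sup I(W;\mathbf y),$$

where the supremum is over all laws of $W$ and all such encoders. Letting each encoder depend on the whole of $W$ does not change $\mathcal C$, since the clients may hold the same gradient. Randomness shared with the PS does not change it either, if privacy holds for each of its values.

The rate constraint of [1] limits the scheme of that paper to $I(W;\mathbf y)\le NC_{[n]}$, where $C_{[n]}=\frac12\log(1+nP)$.

We fix $N$, $\alpha\in\mathbb R$ and $\gamma\in[0,\frac12)$, and let $n\to\infty$ with

$$P=n^\alpha,\qquad \epsilon=n^{-\gamma+o(1)}\ \text{bounded},\qquad n\delta\to0. \tag{1}$$

Throughout, $\beta=\frac12-\gamma$.

### C. Preliminaries

Independent integer random variables of finite entropy satisfy the Kaimanovich–Vershik inequality [11]

$$H(A+A_1+A_2)+H(A)\le H(A+A_1)+H(A+A_2).\tag{2}$$

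Let $R$ be an independent random set of density $p$. Adding the $A_i$ one at a time and applying (2) to each increment gives

$$H\Big(A+\sum_{i\in R}A_i\,\Big|\,R\Big)-H(A)\ge p\Big[H\Big(A+\sum_{i\in[n]}A_i\Big)-H(A)\Big].\tag{3}$$

For probability mass functions let $\mathsf d(p,q)=\|\sqrt p-\sqrt q\|_2^2$. If $p\le Kq$, then [12]

$$\mathsf d(p,q)\le{\rm KL}(p\|q)\le(2+\log K)\,\mathsf d(p,q).\tag{4}$$

## III. Main Results

The pre-log of $\mathcal C$ will be

$$
\mathsf D=\begin{cases}
N\max\{0,\ \beta+\frac{1+\alpha}2\}, & \alpha\le-1,\\[2pt]
N\beta, & -1\le\alpha\le0,\\[2pt]
N(\beta+\frac\alpha2), & 0\le\alpha\le2\beta,\\[2pt]
2N\beta+\max\limits_{k\in\mathbb Z_{\ge0}}\min\Big\{k\beta,\ \dfrac{N(\alpha/2-\beta)-k\gamma}{2}\Big\}, & \alpha\ge2\beta.
\end{cases}\tag{5}
$$

For $\gamma=0$, the last line equals $N(3+\alpha)/4$. Sec. III-A gives a scheme attaining $\mathsf D$, Sec. III-B gives the inequalities behind the converse, and Sec. III-C combines them.

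### A. Layered randomized response

Suppose all clients hold the same message. Put $\tau_0=\tanh(\epsilon/2)$. A random sign whose mean is confined to $[-\tau_0,\tau_0]$ is $(\epsilon,0)$-LDP. Each active client will transmit one such sign times a fixed vector.

A *group of order* $\omega\in(0,\beta)$ consists of $m=\lceil n^{2\omega}/\tau_0^2\rceil=o(n)$ clients. Their signs have a common mean $\theta$, chosen from a grid of spacing $L^2/\sqrt m$ in $[-\tau_0,\tau_0]$. The grid has $n^{\omega-o(1)}$ points. Let $K$ be the sum of the signs.

We use a bounded number of disjoint groups. By Hoeffding's inequality and the Gaussian tail bound, outside an event of probability $O(e^{-L^2/2})$, we have $\|\mathbf z\|_\infty\le L$ and every group satisfies

$$|K-m\theta|\le L\sqrt m,\qquad |K|\le2m\tau_0=n^{2\omega+\gamma+o(1)}.\tag{6}$$

Any estimate of $K$ with error at most $L\sqrt m$ then determines $\theta$.

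The groups are stacked in amplitude. Packing sums into digits is a familiar device in computation over a MAC [13], [8], and separated blocks of equal weights form the extremal example of [9].

**Theorem 1.** *Under (1), there are $(\epsilon,0)$-LDP encoders that convey one of $n^{\mathsf D-o(1)}$ common messages with error probability $O(e^{-L^2/2})$.*

*Proof.* For $\alpha\le0$, give each channel use one group with amplitude $\sqrt P$. The PS estimates $\theta$ within $L/\sqrt m+L/(m\sqrt P)$. Use a grid whose spacing is $L$ times this error. Its size has exponent $\max\{0,\min\{\omega,2\omega+\gamma+\alpha/2\}\}$. Now let $\omega\uparrow\beta$.

For $\alpha>0$, take $N$ bottom groups of order $\omega_0$, $k$ middle groups of order $\omega_1$, and $N$ top groups of order $\omega_2$, where

$$N\omega_0+k(2\omega_1+\gamma)<N\alpha/2.\tag{7}$$

Let $m_0,m_1$ be the bottom and middle group sizes, and put $a=8n^{\omega_0}$ and $\Lambda=\lceil5m_1\tau_0\rceil$. By Bertrand's postulate, choose distinct primes $q_1,\dots,q_N$ with $2\Lambda^{k/N}\le q_\ell=O(\Lambda^{k/N})$. The amplitudes in channel use $\ell$ are

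- $m_0^{-1/2}$ for bottom group $\ell$;
- $a\,(\Lambda^{j-1}\bmod q_\ell)$ for middle group $j\in[k]$;
- $aq_\ell$ for top group $\ell$.

Everyone else is silent. By (7), the power constraint holds for large $n$.

The bottom signal and the channel noise together have magnitude below $a/2$. Rounding $y_\ell$ to $a\mathbb Z$ therefore separates them from the other layers, and the remainder determines the bottom message.

The integer part, reduced modulo $q_\ell$, is the residue of $K^*=\sum_j\Lambda^{j-1}K_j$, where $K_j$ is the sum of middle group $j$. Since $|K^*|<\Lambda^k$, the Chinese remainder theorem recovers $K^*$. Since $|K_j|<\Lambda/2$, this determines every $K_j$. Subtraction then gives the top sums.

The total exponent is $N\omega_0+k\omega_1+N\omega_2$. Let $\omega_2\uparrow\beta$ and $\omega_0\uparrow\min\{\beta,\alpha/2\}$. Optimizing $k$ and $\omega_1<\beta$ subject to (7) gives (5). ∎

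### B. The noise in a private sum

Appendix C reduces arbitrary encoders to the following form. Let $s_1,\dots,s_n$ be integers and

$$S=\sum_{i\in[n]}s_iB_i,\qquad \Pr(B_i=1\mid W=w)=\frac{1+\theta_i(w)}2,\qquad|\theta_i(w)|\le\tau,\tag{8}$$

where the $B_i\in\{0,1\}$ are independent given $W$. The entropy of $S$ splits into the information $I(W;S)$ and the noise $H(S|W)$.

**Theorem 2.** *(a) There is an absolute constant $c$ such that, for all $n$, all weights and all $\tau\le\frac12$,*

$$I(W;S)\le(1+c\tau)\,H(S|W).$$

*(b) Let $\tau=n^{-\gamma+o(1)}$ with $0<\gamma<\frac12$, and let $|s_i|\le n^{C_0}$ for a fixed $C_0$. Then there is an integer $r\ge0$ such that*

$$I(W;S)\le r\beta L+o(L),\qquad H(S|W)\ge I(W;S)+r\gamma L-o(L).$$

*The $o(L)$ terms are uniform in the weights, the biases and the law of $W$.*

The proofs are in Appendices A and B.

**Remark 1.** The factor in (a) cannot be lowered below $1$. For fixed $\tau$, take $s_i=1$ and a common bias uniform on a grid of spacing $L^2/\sqrt n$. Both $I(W;S)$ and $H(S|W)$ are then $(\frac12+o(1))L$. For large biases the factor must exceed $1$: a single client with bias $\pm0.8$ delivers $0.53$ bits with $0.47$ bits of noise.

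### C. Results for the private capacity

**Theorem 3.** *Assume (1). If $\epsilon\to0$, or if $\alpha\le1$, then*

$$\lim_{n\to\infty}\frac{\mathcal C}{\log n}=\mathsf D .$$

*If $\epsilon\le\frac15$ is constant and $\alpha>1$, then every limit point of $\mathcal C/\log n$ lies in $[\mathsf D,(1+c'\epsilon)\mathsf D]$, where $c'$ is an absolute constant.*

The lower bound follows from Theorem 1 and Fano's inequality. The converse is in Appendix C.

**Remark 2.** Suppose all clients hold the same gradient in $[-1,1]^d$, with $d$ fixed. In the first case of Theorem 3, the least worst-case mean square error of one iteration is $E=n^{-2\mathsf D/d+o(1)}$. For the upper bound, quantize the gradient and apply Theorem 1. For the lower bound, take $W$ uniform on a grid of spacing $2L\sqrt E$. Rounding the estimate recovers $W$ with error probability at most $L^{-2}$, so Fano's inequality gives $(1-L^{-2})\,d\log\frac1{L\sqrt E}\le\mathcal C+\log2$.

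## IV. Numerical Illustration

The table evaluates the pre-logs for $N=1$.

| $\alpha$ | $-1$ | $0$ | $1/2$ | $1$ | $2$ | $5/2$ | $7/2$ |
|---|---|---|---|---|---|---|---|
| No privacy | 1/2 | 1 | 5/4 | 3/2 | 2 | 9/4 | 11/4 |
| Sum capacity $C_{[n]}$ | 0 | 1/2 | 3/4 | 1 | 3/2 | 7/4 | 9/4 |
| $\mathsf D$ for $\gamma=0$ | 1/2 | 1/2 | 3/4 | 1 | 5/4 | 11/8 | 13/8 |
| $\mathsf D$ for $\gamma=1/4$ | 1/4 | 1/4 | 1/2 | 1/2 | 3/4 | 3/4 | 1 |

For $\gamma=0$ and $1\le P\le n$, privacy removes exactly the beamforming gain. To first order, the whole sum capacity used in [1] can then be filled with information. Beyond $P=n$ this is no longer possible, and the slope halves.

For $\gamma>0$ and $\alpha\ge2\beta$, plateaus of length $2\gamma/N$ alternate with ramps of length $4\beta/N$ and slope $N/4$. A plateau is the power needed to make room for the excess noise of one more layer.

## V. Conclusion

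We found the pre-log of the Gaussian MAC with locally private encoders for vanishing $\epsilon$, and for constant $\epsilon$ up to $P=n$. Superposition reduces the cost of privacy noise, but no encoder removes it. One case is not settled exactly: for constant $\epsilon$ and $\alpha>1$, our bounds differ by a factor $1+O(\epsilon)$. We do not know whether Theorem 2(a) holds with $c=0$ for all sufficiently small $\tau$.

## Appendix

### A. Proof of Theorem 2(a)

The proof repeatedly halves a sum and compares it with the difference of its halves, in the spirit of entropic sumset calculus [14].

Given $W$, draw independent signs $V_i$ with means $\theta_i(W)/\tau$. Independently, draw fair bits $F_i$ and a random set $R$ of density $\tau$. We may take $B_i=(1+V_i)/2$ on $R$ and $B_i=F_i$ elsewhere. Then $I(W;S)\le I(V;S)$.

Write $T_J=\sum_{i\in J}s_iF_i$, $T=T_{[n]}$ and $H_*=H(T)$. By (3),

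$$H(S|W)\ge H(T_{R^c}|R)\ge(1-\tau)H_*.\tag{9}$$

Let $Z_u$ be the difference of two independent Poisson variables of mean $u/2$. Let $\Pi_u=\sum_is_iZ_{u,i}$, with independent copies $Z_{u,i}$, and put $\eta(u)=H(\Pi_u)$. The function $\eta$ is nondecreasing, and it is concave by (2).

*Step 1: there is an absolute $u_0>0$ such that*

$$\eta(u_0)+H(T+\Pi_{u_0})\le2H_*.\tag{10}$$

Let $A$ be an independent integer variable of finite entropy, and let $s\in\mathbb Z$. Let $p_m$ be the law of $A+ms$, and put $g_m=\Pr(Z_u=m)$ and $\bar p=\sum_mg_mp_m$. Convexity of $\mathsf d$ and the triangle inequality for $\sqrt{\mathsf d}$ give $\mathsf d(p_m,\bar p)\le(m^2+u)\mathsf d(p_0,p_1)$. Since $p_m\le\bar p/g_m$, (4) yields

$$H(A+sZ_u)-H(A)=\sum_mg_m{\rm KL}(p_m\|\bar p)\le\mathsf d(p_0,p_1)\sum_mg_m\Big(2+\log\frac1{g_m}\Big)(m^2+u).$$

The last sum tends to $0$ with $u$, because $g_m\le u^{|m|}$. Choose $u_0$ so that it is at most $\frac18$.

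For a fair bit $F$, the lower bound in (4) and the triangle inequality give $H(A+sF)-H(A)\ge\frac14\mathsf d(p_0,p_1)$. Hence

$$H(A+sZ_{u_0})\le\tfrac12H(A)+\tfrac12H(A+sF).$$

Apply this to one client at a time. With $J$ a random set of density $\frac12$, and $T'$ built from fresh fair bits, we obtain

$$\eta(u_0)\le H(T_J|J),\qquad H(T+\Pi_{u_0})\le H(T+T'_{J^c}|J).$$

For each $J$, (2) gives $H(T_J)+H(T_J+T_{J^c}+T'_{J^c})\le2H_*$. This proves (10).

*Step 2: halving.* Let $X_t$ be the sum of $s_iV_i$ over an independent random set of density $t\le\frac14$, and put $\iota(t,u)=I(V;X_t+\Pi_u)$. We claim that

$$\iota(t,u)\le(1+8t/u)\,\eta(u).\tag{11}$$

Assign each term of $X_t$ to one of two parts by a fair coin, so that $X_t=X+X'$. Write $\Pi_u=\Pi+\Pi'$ with independent copies of $\Pi_{u/2}$. Put $Y=X+\Pi$ and $Y'=X'+\Pi'$. Then

$$
\begin{aligned}
\iota(t,u)&\le I(V;Y)+H(Y'|Y)-H(Y'|Y,V)\\
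&\le\iota(t/2,u/2)+H(Y'-Y)-\eta(u/2).
\end{aligned}
$$

The fair coins erase $V$ from the difference. Thus $Y'-Y$ has the law of $\Pi_u+\sum_is_i\zeta_i$, where the $\zeta_i$ are independent, equal $\pm1$ with probability $t/2$ each, and vanish otherwise.

We have $\Pr(Z_{2t}=0)\ge e^{-2t}\ge\frac12$ and $\Pr(Z_{2t}=1)\ge te^{-2t}\ge t/4$. So the law of $Z_{2t}$ is a mixture in which the law of $\zeta_i$ has weight $\frac12$. Condition on the mixture labels and on the values drawn from the other component. Then (3) and the concavity of $\eta$ give

$$H(Y'-Y)-\eta(u)\le2[\eta(u+2t)-\eta(u)]\le\frac{8t}u[\eta(u)-\eta(u/2)].$$

Therefore

$$\iota(t,u)-\iota(t/2,u/2)\le(1+8t/u)[\eta(u)-\eta(u/2)].$$

The ratio $t/u$ is unchanged by halving, so this inequality telescopes. Since $\iota(t,u)\le H(X_t)\to0$ as $t\to0$, (11) follows.

*Step 3: conclusion.* We have $S=T+X$, where $X$ sums $s_iV_i$ over those $i\in R$ with $F_i\ne(1+V_i)/2$. Given $V$, these indices form a random set of density $\tau/2$. With $Y=X+\Pi_{u_0}$,

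$$
\begin{aligned}
I(V;S)&\le I(V;Y)+H(S-Y)-H(S|Y,V)\\
&\le(1+4\tau/u_0)\,\eta(u_0)+H(T+\Pi_{u_0})-(1-\tau)H_*.
\end{aligned}
$$

For the last term we conditioned further on $R$, $(F_i)_{i\in R}$ and $\Pi_{u_0}$, and used (9). By (10), which also implies $\eta(u_0)\le H_*$, the right side is at most $(1+\tau+4\tau/u_0)H_*$. Together with (9), this proves (a). ∎

### B. Proof of Theorem 2(b)

We use Fourier level sets as in [15], and the maximal-volume principle of [16]. The integer $r$ will be the size of a matrix $M$, and $\log|\det M|$ will bound the information. Throughout, $n$ is large.

*Step 1: level sets.* For $\xi\in\mathbb R/2\pi\mathbb Z$, let $v(\xi)\in[-\pi,\pi]^n$ represent $(s_i\xi)_i$ modulo $2\pi$. The function $\|\xi\|:=\|v(\xi)\|_2$ is even and subadditive. Let $\mathcal B(\rho)=\{\xi:\|\xi\|\le\rho\}$, and write its normalized measure as $e^{-f(\rho)}$.

The function $f$ is nonnegative and nonincreasing. Since $\mathcal B(1)$ contains all $|\xi|\le n^{-C_0-1/2}$, we have $f(1)\le C_1L$ with $C_1=C_0+1$. By pigeonhole, some $\rho=L^{3j}$ with $1\le j\le\lceil\sqrt L\rceil$ satisfies

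$$f(\rho)-f(L^3\rho)\le C_1\sqrt L.\tag{12}$$

Fix this $\rho$, and note that $L^3\le\rho=n^{o(1)}$.

Let $R$ be a random set of density $u$, and let $B_i'$ be independent bits with biases at most $\frac12$ in absolute value. Then

$$H\Big(\sum_{i\in R}s_iB'_i\,\Big|\,R\Big)\ge f(L/\sqrt u)-\log2.\tag{13}$$

Indeed, $|\mathbb Ee^{\mathrm ixB_i'}|\le1-c_0x^2$ on $[-\pi,\pi]$, with $c_0=3/(8\pi^2)$. By Fourier inversion, the largest atom of the sum, averaged over $R$, is at most

$$\int e^{-c_0u\|\xi\|^2}\frac{d\xi}{2\pi}\le e^{-f(L/\sqrt u)}+e^{-c_0L^2}\le2e^{-f(L/\sqrt u)}.$$

Jensen's inequality now gives (13).

*Step 2: the matrix.* Put $\lambda=1/L$, and fix an integer $r_0>C_1/\gamma+1$. Let $\Theta$ be the set of bias vectors $\theta(w)$. Let $\mathcal K$ be the compact set of all representatives $v(\xi)$ with $\xi\in\mathcal B(\rho)$.

Choose $0\le r\le r_0$, vectors $\theta^1,\dots,\theta^r\in\Theta$ and vectors $v^j=v(\xi_j)\in\mathcal K$, $j\in[r]$, to maximize $\lambda^{-r}|\det M|$, where $M_{aj}=\langle\theta^a,v^j\rangle$. The empty determinant is $1$. Since $|M_{aj}|\le\tau\sqrt n\rho$,

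$$-o(L)\le\log|\det M|\le r\beta L+o(L).\tag{14}$$

Write $\mathbf p(\theta)=(\langle\theta,v^j\rangle)_j$ and $\mathbf q(v)=(\langle\theta^a,v\rangle)_a$. The objective cannot be increased by replacing a column, by replacing a row, or by deleting a row and a column. So Cramer's rule gives, for $v\in\mathcal K$ and $\theta\in\Theta$,

$$\|M^{-1}\mathbf q(v)\|_\infty\le1,\qquad\|M^{-\mathsf T}\mathbf p(\theta)\|_\infty\le1,\qquad|(M^{-1})_{ja}|\le1/\lambda.\tag{15}$$

*Step 3: the noise is large.* We show that

$$f(\rho/2)\ge\log|\det M|+r\gamma L-o(L).\tag{16}$$

This is trivial for $r=0$. Otherwise, let $\sigma_j$ be the singular values of $M$, with right singular vectors $e_j$, and define the box

$$\mathcal Q=\{x\in\mathbb R^r:|\langle x,e_j\rangle|\le\sigma_j/(\tau\rho^3)\ \text{for all }j\}.$$

By (15), $\sigma_j\ge\lambda/r$. Hence all sides of $\mathcal Q$ are at least $n^{\gamma-o(1)}$, and $[-1,1]^r\subset\frac12\mathcal Q$. It follows that $\mathcal Q$ contains at least $|\det M|/(2\tau\rho^3)^r$ points of $2\mathbb Z^r$. To prove (16), it suffices to show that the translates $\sum_jm_j\xi_j+\mathcal B(\rho/2)$ indexed by these points are disjoint.

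Suppose two translates meet, and let $m$ be the difference of their indices. Then $m\in2\mathcal Q$, $\|m\|_\infty\ge2$ and $\sum_jm_j\xi_j\in\mathcal B(\rho)$. So there are $v\in\mathcal K$ and $\nu\in\mathbb Z^n$ with

$$\sum_jm_jv^j-v=2\pi\nu.$$

Put $x=m-M^{-1}\mathbf q(v)$, so that $Mx=2\pi\mathbf q(\nu)$. By (15), $x\in3\mathcal Q$ and $\|x\|_\infty\ge\|m\|_\infty/2\ge1$. In particular, $\|\nu\|_2=O(\rho\|x\|_2)$.

Because $\nu$ is an integer vector, $\|\nu\|_1\le\|\nu\|_2^2$. Each entry of $\mathbf q(\nu)$ is at most $\tau\|\nu\|_1$ in absolute value, so

$$\|Mx\|_2=O(\tau\rho^2\|x\|_2^2).$$

On the other hand, $x\in3\mathcal Q$ gives

$$\|x\|_2^2\le\frac3{\tau\rho^3}\sum_j\sigma_j|\langle x,e_j\rangle|\le\frac{3\sqrt r}{\tau\rho^3}\|Mx\|_2.$$

Together these give $\|x\|_2^2=O(\|x\|_2^2/\rho)$, which is impossible since $x\neq0$ and $\rho\to\infty$. This proves (16).

By (13) with $u=1$, and since $L\le\rho/2$,

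$$H(S|W)\ge\log|\det M|+r\gamma L-o(L).\tag{17}$$

Also, (14), (16) and $f(\rho/2)\le C_1L$ force $r<r_0$. We may therefore compare $M$ with its extensions by one row and one column. The Schur complement formula gives

$$|\langle\theta,v\rangle-\mathbf p(\theta)^{\mathsf T}M^{-1}\mathbf q(v)|\le\lambda\qquad(\theta\in\Theta,\ v\in\mathcal K).\tag{18}$$

*Step 4: the information is small.* Put $u=(L^2\rho)^{-2}$, so that $\tau/u\le\frac12$. Generate the $B_i$ by drawing a random set $R$ of density $u$, then using bias $\theta_i/u$ on $R$ and fair bits elsewhere.

Let $\zeta_i=\mathbf 1_{i\in R}(2B_i-1)$ and $X=\sum_is_i\zeta_i$. Given $W$, the $\zeta_i$ are independent, with means $\theta_i(W)$ and second moments $u$. The fair bits carry no information, so (13) gives

$$I(W;S)\le I(W;X|R)\le H(X)-f(L^3\rho)+\log2.\tag{19}$$

Partition $\mathbb R^r$ into cubes of side $\lambda$, and let $J$ be the cube containing $\mathbf p(\theta(W))$. By (15), every possible cube lies in $M^{\mathsf T}[-1-r,1+r]^r$. Comparing volumes,

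$$H(J)\le\log|\det M|+o(L).\tag{20}$$

By (15) and (18), two bias vectors $\theta,\theta'$ with the same $J$ satisfy $|\langle\theta-\theta',v\rangle|\le(r+2)\lambda$ for all $v\in\mathcal K$.

Condition on a value of $J$, and let $X'$ be an independent copy of $X$ under this conditioning. For $\xi\in\mathcal B(\rho)$ we have $\xi X\equiv\langle v(\xi),\zeta\rangle$ modulo $2\pi$. Hence

$$\mathbb E[1-\cos\xi(X-X')]\le u\rho^2+\tfrac12(r+2)^2\lambda^2=O(L^{-2}).$$

For $k\in\mathbb Z$, let $\varphi(k)$ be the average of $\cos\xi k$ over $\mathcal B(\rho)$. By Markov's inequality, $\varphi(X-X')\ge\frac12$ except with probability $O(L^{-2})$. By Parseval's identity, $\sum_k\varphi(k)^2=e^{f(\rho)}$, so at most $4e^{f(\rho)}$ integers have $\varphi(k)\ge\frac12$. Since $X-X'$ takes only $n^{O(1)}$ values,

$$H(X|J)\le H(X-X'|J)\le f(\rho)+O(1).$$

Combining this with (12), (19) and (20) gives

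$$I(W;S)\le\log|\det M|+o(L).$$

Both claims now follow from (14) and (17). ∎

### C. Converse of Theorem 3

*Step 1: removing $\delta$.* This reduction is standard [17]. Fix $w_0$, and put $\mu_i=\mu_{i,w_0}$. Clip each $\mu_{i,w}$ to the band

$$e^{-\epsilon}\mu_i\le\mu_{i,w}\le e^\epsilon\mu_i.\tag{21}$$

Clipping removes mass at most $\delta$ and adds mass at most $\delta$. Restoring total mass one inside the band gives a law within total variation $\delta$ of the original.

Couple the old and new codewords so that they differ only on an event of probability at most $n\delta$. Use the same channel noise off this event, and independent noises on it. Conditioning on the indicator of the event shows that the new output $\mathbf y'$ satisfies

$$I(W;\mathbf y)\le I(W;\mathbf y')+\log2+n\delta\,\tfrac N2\log(1+n^2P).$$

The excess is $o(L)$, so we assume (21) from now on.

*Step 2: $\alpha\le2\beta$.* Let $\Sigma=\sum_i{\rm Cov}(\mu_i)$. Consider a direction in which $\mu_i$ has variance $\sigma_i^2$. By (21), $\mu_{i,w}$ has variance at most $e^\epsilon\sigma_i^2$ in that direction, and its mean differs from that of $\mu_i$ by at most $(e^\epsilon-1)\sigma_i$. By Cauchy–Schwarz,

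$${\rm Cov}(\mathbf y)\preceq\mathbf I+\kappa\Sigma,\qquad\kappa=e^\epsilon+n(e^\epsilon-1)^2=n^{2\beta+o(1)}.\tag{22}$$

Since ${\rm tr}\,\Sigma\le nNP$, we get $I(W;\mathbf y)\le\frac N2\log(1+\kappa nP)$. This gives the first line of (5).

For the next two lines we bound the density of $\mathbf y$ by Esseen's method [18]. Define

$$\psi(\xi)=\sum_i\mathbb E[1-\cos\langle\xi,\mathbf x_i-\mathbf x_i'\rangle],$$

where $\mathbf x_i,\mathbf x_i'$ are independent with law $\mu_i$. The function $\sqrt\psi$ is even and subadditive. By (21), the characteristic function of $\mathbf y$ given $W=w$ has modulus at most

$$\exp\big(-\tfrac12\|\xi\|_2^2-\tfrac12e^{-2\epsilon}\psi(\xi)\big).$$

Tile $\mathbb R^N$ by closed cubes of side $1/(N\sqrt{1+P})$. In a given cube, let $\xi_0$ minimize $\psi$. For $\xi$ in that cube, the phases $\langle\xi-\xi_0,\mathbf x_i-\mathbf x_i'\rangle$ are at most $2$ in absolute value. Therefore

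$$4\psi(\xi)\ge\psi(\xi-\xi_0)\ge\frac4{\pi^2}(\xi-\xi_0)^{\mathsf T}\Sigma(\xi-\xi_0).$$

Since also $\|\xi-\xi_0\|_2\le1$, the integral of $\exp(-\frac12e^{-2\epsilon}\psi)$ over the cube is $O(\det(\mathbf I+\Sigma)^{-1/2})$. The maxima of $e^{-\|\xi\|_2^2/2}$ over the cubes sum to $O((1+P)^{N/2})$. By Fourier inversion, the product of these two bounds dominates the conditional density of $\mathbf y$. Hence

$$h(\mathbf y|W)\ge\tfrac12\log\det(\mathbf I+\Sigma)-\tfrac N2\log(1+P)-O(1).$$

Together with (22), this gives

$$I(W;\mathbf y)\le\tfrac N2\log\big(\kappa(1+P)\big)+O(1),$$

which yields the second and third lines of (5).

*Step 3: $\alpha>2\beta$.* Round $\sqrt n\,\mathbf x_i$ to $\tilde{\mathbf x}_i\in\mathbb Z^N$ with the unbiased stochastic quantizer of [1], and put $\tilde S=\sum_i\tilde{\mathbf x}_i$. Each coordinate of $\mathbf y-\tilde S/\sqrt n$ has variance at most $\frac54$. Hence

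$$I(W;\mathbf y)\le I(W;\tilde S)+h(\mathbf y-\tilde S/\sqrt n)-h(\mathbf z)\le I(W;\tilde S)+O(1).$$

Rounding preserves (21). So the law of $\tilde{\mathbf x}_i$ given $w$ has a density $g_{i,w}\in[e^{-\epsilon},e^\epsilon]$ with respect to the rounded reference law $\tilde\mu_i$.

We now use an exact variant of the one-bit reduction of [19]. Draw $\mathbf a_i,\mathbf a_i'$ independently from $\tilde\mu_i$, independently of $W$. Output $\mathbf a_i$ with probability

$$\tfrac12\big(1+g_{i,W}(\mathbf a_i)-g_{i,W}(\mathbf a_i')\big),$$

and output $\mathbf a_i'$ otherwise. Since $g_{i,w}$ has mean one under $\tilde\mu_i$, the output has law $g_{i,w}\tilde\mu_i$, as required. The bias is at most $\tau=2\sinh\epsilon$, and $\tau\le\frac12$ for large $n$ in all the remaining cases.

Let $U$ collect the pairs $(\mathbf a_i,\mathbf a_i')$. As $U$ is independent of $W$, we have $I(W;\tilde S)\le I(W;\tilde S|U)$.

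Fix any value of $U$, and put $A=\lceil\sqrt{nNP}\rceil$. Up to a constant shift, $\tilde S=\sum_i(\mathbf a_i-\mathbf a_i')B_i$. Reading the $N$ coordinates as signed digits in base $8nA$ is linear, and is injective on these sums. It turns $\tilde S$ into a sum $S$ of the form (8), with weights of size $n^{O(1)}$.

Each coordinate of $\tilde S$ has variance at most $nA^2(1+n\tau^2)$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. Therefore

$$I(W;S)+H(S|W)=H(S)\le N\big(1+\beta+\tfrac\alpha2\big)L+o(L).\tag{23}$$

If $\gamma=0$, Theorem 2(a) and (23) give

$$I(W;S)\le(1+c\tau)\,\frac{N(3+\alpha)}4\,L+o(L).$$

This proves the claim both for $\epsilon\to0$ and for constant $\epsilon\le\frac15$.

If $\gamma>0$, Theorem 2(b) and (23) give an integer $r$ with

$$\frac{I(W;S)}L\le\min\Big\{r\beta,\ \frac{N(1+\beta+\alpha/2)-r\gamma}2\Big\}+o(1).$$

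For $r<2N$, the minimum is at most $2N\beta\le\mathsf D$. For $r=2N+k$ with $k\ge0$, the identity $1-2\gamma=2\beta$ turns it into

$$2N\beta+\min\Big\{k\beta,\ \frac{N(\alpha/2-\beta)-k\gamma}2\Big\}\le\mathsf D.$$

All these bounds are uniform in $U$, so averaging over $U$ completes the proof. ∎
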